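# THE EXACT UNBOUNDEDNESS TEST OF THE LONG-STEP AFFINE SCALING METHOD IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long-step affine scaling method stops and reports unboundedness when its search direction is a ray of the feasible region. For each step fraction $\alpha\in(0,1)$ we construct an unbounded, primal nondegenerate linear program with rational data on which the following question is undecidable: given a rational interior starting point, does the method, in exact arithmetic, ever stop? On the same program, the length of the runs that do stop has no computable bound in terms of the size of the starting point.

## §1. Introduction

Wei [14] studied the affine scaling method [4, 13] with an arbitrary step fraction $\alpha\in(0,1)$, under a primal nondegeneracy assumption called condition F. His stopping rule for unbounded problems is asymptotic: the scaled direction $p^{(k)}$ should tend to a nonpositive vector. The search direction is itself a certificate of unboundedness only when $p^{(k)}\le0$ at a finite iteration. This need not happen, as the problem $\min\{x_1-x_2: x_3=1,\ x\ge0\}$ shows. One may therefore ask for a criterion telling when it happens, or for a bound on the number of iterations when it does.

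We show that there is no decidable criterion and no computable bound. For each $\alpha\in(0,1)$, however small, we construct one linear program satisfying condition F on which the method simulates a universal counter machine. The starting point encodes the input, and $p^{(k)}\le0$ occurs if and only if the machine halts.

The result concerns exact arithmetic and the exact sign test. The program depends on $\alpha$, has a special cost vector, and contains redundant constraints. We use condition F as it is defined in [14]. That paper also asserts a rank property for rays, which does not follow from the definition and is not claimed here. No theorem of [14] is used.

When an optimum exists, the primal iterates converge [11], and for $\alpha\le2/3$ the primal and dual limits are optimal [12]. The classical negative results use degeneracy and larger steps: the dual estimates can oscillate [6] or behave chaotically [3] (see also [2]), and the primal limit can be nonoptimal [8]. Predicting the simplex method with Dantzig's rule is PSPACE-complete [5]. We know of no published undecidability result for affine scaling.

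In our construction, variables that run to infinity exert small forces on the variables that stay bounded. The long step magnifies these forces to unit size, and they drive a switching circuit. The circuit borrows three ideas: the counter machine known as the Waterfall Model [1], the completion detectors of Muller and Bartky [10], and the storage of integers in the exponents of time lags, familiar from hybrid automata [7].

## §2. Algorithm and Construction

Consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{2.1}$$

where $A$ has full row rank and the objective is not constant on the feasible region.

**Definition 2.1** ([14]). *Problem (2.1) satisfies condition F if it is feasible and $A\,\mathrm{diag}(x)^2A^T$ is nonsingular at every feasible $x$.*

**Algorithm A.** Start from a feasible $x^{(0)}>0$ and repeat the following for $k=0,1,\dots$.

(1) Put $D_k=\mathrm{diag}(x^{(k)})$. Let $p^{(k)}$ be the normalized orthogonal projection of $D_kc$ onto the null space of $AD_k$.

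(2) If $p^{(k)}\le0$, stop. The objective is unbounded along $-D_kp^{(k)}$.

(3) Otherwise put $x^{(k+1)}=x^{(k)}-\alpha D_kp^{(k)}/\max_ip_i^{(k)}$.

We shall write our program as $\max\{\omega^T\xi: g_i(\xi)\ge0,\ 1\le i\le n\}$, with rational affine functions $g_i$ whose gradients span the space. Taking the slacks $x_i=g_i(\xi)$ as variables gives a rational problem (2.1). Condition F then says that the active gradients are linearly independent at every feasible point. The iteration becomes $\xi^+=\xi+t\dot\xi$, where

$$\sum_i\frac{\dot g_i}{g_i^2}\nabla g_i=\omega,\qquad \dot g_i=\nabla g_i^T\dot\xi,\qquad \max_i\frac{-t\dot g_i}{g_i}=\alpha .\tag{2.2}$$

It stops if every $\dot g_i\ge0$. A slack attaining the maximum is called *blocking*. We write $\Delta$ for the change in one step.

**Definition 2.2.** *A race is an integer matrix $M$ of order $q\ge10$ with $M_{jj}>M_{ij}$ for $i\ne j$. It acts on vectors $d\in\mathbb Z^q$ with a unique smallest component $d_j$. The index $j$ is the winner. If $j=q$ the race halts, and otherwise column $j$ of $M$ is added to $d$.*

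We associate a linear program with a race. It has three *large* variables $U,u,V$. The remaining variables form a vector $\zeta$, consisting of $y$, $s$ and the *gates*

$$G,\quad P,\quad a_i,\ b_i,\ w_i\qquad(1\le i\le q).$$

We call $a_i,b_i$ the *twins* of pair $i$. Positive rational parameters $\beta,\beta',\lambda,B,\gamma,\kappa,W,\varepsilon$ are chosen in this order, with $B\ge10$ and $W$ integers and $\varepsilon\le1$. Define $e_{ij}$ and $S_j$ by

$$1+\frac{\beta+1}{1-e_{ij}}=(\beta+2)B^{M_{jj}-M_{ij}},\qquad S_j=2\sum_ie_{ij}.\tag{2.3}$$

Thus $e_{jj}=0$, and $0.9\le e_{ij}<1$ for $i\ne j$. Put

$$E_i=-(\beta+2)+(\beta+3+1/B)\,G+P+\sum_je_{ij}w_j ,$$

and define an affine map $f(\zeta)$, with one component for each variable, by

$$\begin{aligned}
f_{a_i}&=\beta a_i-b_i+E_i,\qquad f_{b_i}=\beta b_i-a_i+E_i,\\
f_{w_j}&=\sum_ie_{ij}(a_i+b_i)-S_j(1-w_j)+\tfrac18+\tfrac14P-\tfrac12\sum_iw_i+[j=q]\,(qw_q+s),\\
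f_P&=\sum_i(a_i+b_i)+\tfrac14\sum_iw_i-2q(1-P)-\tfrac18+\tfrac1{20}y,\\
f_G&=\beta'G+(\beta+3+1/B)\sum_i(a_i+b_i)+\lambda(\gamma+\tfrac3{100}),\\
f_y&=\gamma+\tfrac1{100}(y+5P),\qquad f_s=3s+w_q-\tfrac12 .
\end{aligned}\tag{2.4}$$

Here $[j=q]$ is 1 if $j=q$ and 0 otherwise.

The Jacobian of $f$ is symmetric. Subtract 1 from its $(s,s)$ entry. On the variables $y,P,w,s$, the resulting quadratic form is $(y+5P)^2/100$ plus a form in $P,w,s$ that is diagonally dominant with margin at least 1. Hence the whole form is positive definite if first $\beta$ and then $\beta'$ are large, independently of $B$. Fix such $\beta\geq1$ and $\beta'$, and put

$$\lambda=50\,(\beta'+2q(\beta+4)+1).$$

Completing squares gives $f=(1+s)\nabla s+\sum_\nu c_\nu l_\nu\nabla l_\nu$, with rational affine functions $l_\nu$ and rational $c_\nu>0$. For a large common denominator $n_0$ of the $c_\nu$, replace each $l_\nu$ by $c_\nu n_0^2$ copies of $l_\nu/n_0$. We obtain rational affine functions $h_1=1+s,h_2,\dots,h_N$ with

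$$f=\sum_{\nu=1}^Nh_\nu\nabla h_\nu .\tag{2.5}$$

By the choice of $n_0$, we may assume that $|h_\nu|<1+s$ for $\nu\ge2$ whenever $s\ge0$ and $y$ and the gates lie in $[0,1+s]$.

Put $L=1+\varepsilon s$ and $v=1+u+(L-y)+\lambda(L-G)$. Our program is

$$\text{maximize }\tfrac12(U+\kappa NV)\tag{2.6}$$

subject to

$$s\ge0,\qquad 0\le y\le L,\qquad 0\le z\le L,\quad 1+z\ge0\quad\text{for each gate }z,\tag{2.7}$$

$$u\ge0,\qquad U\pm v\ge0,\qquad V\pm h_\nu\ge0\quad(1\le\nu\le N),\tag{2.8}$$

where each constraint $1+z\ge0$ is listed $W$ times.

The program is unbounded. The only slacks that can vanish are $s$, one of $y$ and $L-y$, one of $z$ and $L-z$ for each gate, and $u$, $U-v$, $V-h_1$. Their gradients form a triangular system, so condition F holds.

## §3. Behavior of the Iterates

This section derives the equations of motion of the gates and a sufficient condition for stopping. Put

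$$\sigma=\frac\kappa V,\qquad \rho=\frac{u}{\sigma U},\qquad \tau=\sigma t,\qquad \delta=\max\Big\{\frac{1+s}u,\ \frac uU,\ \frac{1+s}V\Big\},$$

$$y_+=\frac1{2-\alpha},\qquad y_-=1-y_+=(1-\alpha)y_+,\qquad \mu=(y_+-y_-)(y_+^{-2}+y_-^{-2}).$$

An *admissible start of size* $T_0$ is a point with

$$|y-y_+|\le\varepsilon,\qquad s=\frac1{T_0},\qquad u=V=T_0,\qquad U=\frac{2T_0^2}{3\kappa\gamma},\tag{3.1}$$

and all gates in $[1/(2T_0),1/T_0]$. For small $\varepsilon$ and large $T_0$ it is interior, with $\rho_0=3\gamma/2$ and $\delta_0=O(1/T_0)$. We call $T_k=T_0+\tau_0+\dots+\tau_{k-1}$ the *time*.

Constants in $O(\cdot)$ may depend on $\alpha$, $M$ and the parameters up to $W$. They do not depend on $\varepsilon$, the start, or $k$. The size $T_0$ is taken large after all parameters have been fixed.

We measure a gate $z$ by

$$\eta_z=\frac1{L-z}-\frac1z-\frac W{1+z},\tag{3.2}$$

except that $\lambda\mu$ is added to $\eta_G$ at odd iterations. Let $\bar z=1$ if $\eta_z>0$ and $\bar z=0$ otherwise. For $L\le2$,

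$$z=\bar z+O\Big(\frac1{1+|\eta_z|}+s\Big).\tag{3.3}$$

Finally, put $F_z=f_z$ for $z\ne G$, and

$$F_G=f_G-\lambda f_y=\beta'G+(\beta+3+1/B)\sum_i(a_i+b_i)+\tfrac\lambda{100}(3-y-5P).\tag{3.4}$$

**Theorem 3.1.** *Given $B$ and $\theta\in(0,1)$, the parameters $\gamma,\kappa,W,\varepsilon$ can be chosen so that the following holds for all admissible starts of sufficiently large size.*

*As long as $s_k\le2\gamma$, Algorithm A does not stop, $0<y_k<1$, and $\tau_*\le\tau_k\le1$ for a constant $\tau_*>0$. Moreover*

$$\Delta s=\tau s^2(f_s+\epsilon_s),\qquad|\epsilon_s|\le1/20.\tag{3.5}$$

*As long as $s_k\le10/T_k$, every gate satisfies*

$$\Delta\eta_z=\tau(F_z+\epsilon_z),\qquad|\epsilon_z|\le\theta,\tag{3.6}$$

*and for $z\ne G$ also*

$$\epsilon_z=O\Big(\frac1{1+|\eta_z|}+\frac1{T_k}\Big).\tag{3.7}$$

**Theorem 3.2.** *The parameters in Theorem 3.1 can be chosen so that the following also holds. If $s_0,\dots,s_k\le2\gamma$ and $L-w_q\le1/(10q)$ at iteration $k$, then Algorithm A eventually stops.*

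We need three lemmas. Let $H=\sum\nabla g\nabla g^T/g^2$, where the sum is over the slacks in (2.7). From now on gradients are taken with respect to $\zeta$.

**Lemma 3.3.** *If $\delta$ is small, then $\dot g>0$ for every slack in (2.8), and*

$$H\dot\zeta=\sigma\Phi,\qquad \Phi=f+\rho\nabla v+O(\delta(\rho+1+s)).\tag{3.8}$$

*Suppose also that a step is taken, with $s,\rho,1/\rho,1/\tau\le\Gamma$. If $\delta$ is small in terms of $\Gamma$, then, with constants depending on $\Gamma$,*

$$\rho^+=\kappa^2\tau\rho^3(1+O(\delta)),\qquad \delta^+=O(\delta^2).\tag{3.9}$$

*Proof.* Put $\pi^\pm=(U-v)^{-2}\pm(U+v)^{-2}$ and $\pi_\nu^\pm=(V-h_\nu)^{-2}\pm(V+h_\nu)^{-2}$. With $\varphi=\pi^-\dot U-\pi^+\dot v$, system (2.2) reads

$$\pi^+\dot U-\pi^-\dot v=\tfrac12,\qquad \dot u=u^2\varphi,\qquad \sum_\nu(\pi_\nu^+\dot V-\pi_\nu^-\dot h_\nu)=\tfrac12\kappa N,$$

$$H\dot\zeta=\varphi\nabla v+\sum_\nu(\pi_\nu^-\dot V-\pi_\nu^+\dot h_\nu)\nabla h_\nu .\tag{3.10}$$

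Eliminating $\dot U$ gives $(U^2+v^2)\varphi=Uv-2\dot v$. Since $\dot v=\dot u+O(|\dot\zeta|)$,

$$(U^2+v^2+2u^2)\varphi=Uv+O(|\dot\zeta|).$$

We have $v=u(1+O(\delta))$, $\pi_\nu^+=2V^{-2}(1+O(\delta))$ and $\pi_\nu^-=4h_\nu V^{-3}(1+O(\delta))$. Hence

$$\dot V=\tfrac14\kappa V^2(1+O(\delta))+O(\delta|\dot\zeta|).$$

The right side of (3.10) is therefore $O(\delta)+O(\delta^2|\dot\zeta|/(1+s)^2)$. The constraints $\zeta\ge0$ give $\|H^{-1}\|=O((1+s)^2)$. It follows that $|\dot\zeta|=O(\delta(1+s)^2)$. Substituting back, we find that, up to factors $1+O(\delta)$,

$$\varphi=u/U=\sigma\rho,\qquad \dot u=\sigma\rho u^2,\qquad \dot U=U^2/4,\qquad \dot V=\kappa V^2/4.$$

Thus $\dot u>0$, $\dot U>|\dot v|$ and $\dot V>|\dot h_\nu|$. Equations (3.10) and (2.5) give (3.8).

Under the additional hypothesis, again up to factors $1+O(\delta)$,

$$u^+=\tau\rho u^2,\qquad U^+=\tau U^2V/(4\kappa),\qquad V^+=\tau V^3/4.$$

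Also $1+s^+=O(\tau)$. These relations give (3.9), with no upper bound on $\tau$ required. ∎

In the next lemma $z$ is a gate or $y$. For $z=y$ the term containing $W$ is omitted from $H_z$.

**Lemma 3.4.** *Let $H\dot\zeta=\sigma\Phi$, and put*

$$H_z=z^{-2}+(L-z)^{-2}+W(1+z)^{-2},\qquad \vartheta_z=(L-z)^{-2}/H_z.$$

*There are numbers $Y_z\in[0,(W+2)/L^2]$ such that*

$$\dot z=\frac{\sigma\Phi_z}{H_z}+\vartheta_z\dot L,\qquad 
\dot s=\sigma s^2\,\frac{\Phi_s+\varepsilon\sum_z\vartheta_z\Phi_z}{1+\varepsilon^2s^2\sum_zY_z}.\tag{3.11}$$

*The slacks $g$ in (2.7) that involve $z$ satisfy*

$$\sum_g(\Delta g/g)^2=\tau^2\Phi_z^2/H_z+Y_z(\Delta L)^2.\tag{3.12}$$

*They all have $\dot g>0$ if $\dot L>\sigma L^2|\Phi_z|$.*

*Proof.* Completing the square gives $\sum_g(\dot g/g)^2=H_z(\dot z-\vartheta_z\dot L)^2+Y_z\dot L^2$ with $Y_z\ge0$. Evaluating at $\dot L=1$, $\dot z=z/L$ gives the upper bound on $Y_z$. The quadratic form of $H$ is the sum of these forms and $\dot s^2/s^2$. This yields (3.11) and (3.12). For the last assertion, note that $H_z\vartheta_z$ and $H_z(1-\vartheta_z)$ are both at least $L^{-2}$. ∎

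**Lemma 3.5.** *For large $\gamma$, suitable $\kappa\le1/2$, large $W$, small $\varepsilon$ and large $T_0$, the following holds as long as $s_k\le2\gamma$. The first assertion of Theorem 3.1, including (3.5), is true, and*

$$\tau_k\Phi_y=(-1)^{k+1}\mu+O(\varepsilon),\qquad \gamma/2<\rho_{k+1}<2\gamma,\qquad \delta_{k+1}\le\delta_k/2.\tag{3.13}$$

*Every slack of a gate in (2.7) has relative change at most $\alpha/2$.*

*Proof.* Let $R_-\in(1/2,1)$ solve $\frac4{27}R_-^4=\frac32(1-R_-)$. Put

$$\chi=\tfrac4{27}R_-,\qquad \psi(R)=\chi R^3/|1-R|.$$

Then $\psi(3/2)=R_-$, $\psi(R_-)=3/2$ and $\psi'(3/2)=0$. Hence there are compact intervals $J_+\subset(1,2)$ around $3/2$ and $J_-\subset(1/2,1)$ around $R_-$, each mapped by $\psi$ into the interior of the other. Choose a rational $\kappa$ with $|\kappa^2\gamma\mu-\chi|\le1/\gamma$.

We prove by induction that $R=\rho/\gamma\in J_\pm$ and $y=y_\pm+O(\varepsilon)$, with the upper sign at even $k$. We may assume $\delta\le\varepsilon$ and $L\le1.1$. By (3.8) and (3.11),

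$$|\Phi_y-\gamma(1-R)|\le1,\qquad \dot s=\sigma s^2(f_s+O(\varepsilon)),\qquad \dot L=O(\varepsilon\sigma).$$

So $y$ decreases at even $k$, and $L-y$ decreases at odd $k$. Consider the step that reduces this slack by the fraction $\alpha$. By (3.11), it satisfies the first relation in (3.13). Consequently

$$\tau=\frac{\mu\,(1+o(1))}{\gamma|1-R|},\tag{3.14}$$

where $o(1)$ is arbitrarily small when $\gamma$ is large and then $\varepsilon$ is small. In particular we may assume $\tau_*\le\tau<\alpha$.

No other slack blocks this step. The slacks in (2.8) increase, and so does the other slack of $y$. The variable $s$ can decrease only if $s\le1$, and then by a fraction at most $\tau$. For a gate, $\Phi_z$ is bounded independently of $W$, while $H_z\ge W/9$. So (3.12) makes its relative changes at most $\alpha/2$ when $W$ is large and $\varepsilon$ is small.

Thus (3.14) is the actual step. By (3.9), $R^+=\psi(R)(1+o(1))\in J_\mp$ and $\delta^+\le\delta/2$. The deviation of $y$ from $y_\pm$ is multiplied by $1-\alpha$ and then changed by at most $\varepsilon(s+s^+)=O(\varepsilon)$. It therefore stays $O(\varepsilon)$ uniformly in $k$. ∎

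*Proof of Theorem 3.1.* It remains to prove (3.6) and (3.7). If a slack $g$ has relative change $r$, then

$$\frac1g-\frac1{g^+}=\frac{\Delta g}{g^2}-\frac{r^2}{g(1+r)}.$$

Apply this to the terms of (3.2). The linear parts add up to $(H\Delta\zeta)_z=\tau\Phi_z$. Since $|r|\le1/2$ and $1/g\le H_z^{1/2}$, equation (3.12) bounds the remainder by

$$2\tau^2\Phi_z^2H_z^{-1/2}+O\big(H_z^{1/2}(\Delta L)^2\big).$$

The first term is at most $\theta\tau/2$ for large $W$. It is also $O(\tau/(1+|\eta_z|))$, because $H_z^{1/2}$ and $1+|\eta_z|$ agree up to constant factors. By induction, (3.6) gives $\eta_z=O(T_k)$. Since $\Delta L=O(\tau s^2)$, the second term is $O(\tau/T_k^3)$.

For $z\ne G$ we have $\Phi_z=F_z+O(\delta_k)$, and $\delta_k\le2^{-k}\delta_0=O(1/T_k)$. This proves both claims for these gates. For $G$ we have $\Phi_G=F_G+\lambda\Phi_y+O(\delta_k)$. By (3.13), the alternating shift in $\eta_G$ cancels $\lambda\tau\Phi_y$ up to $O(\varepsilon)$. As $\tau\ge\tau_*$, (3.6) follows. ∎

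*Proof of Theorem 3.2.* While $s\le2\gamma$ and $L-w_q\le1/(10q)$, formula (2.4) gives $\Phi_{w_q}\ge1$, whatever the other gates do. By (3.11),

$$H_{w_q}\,\Delta(L-w_q)\le-\tau+(W+4)|\Delta L|<0.$$

So the condition on $w_q$ persists, and (3.5) gives $\Delta s\ge\tau_*s^2/4$. We therefore reach an iterate with $s>2\gamma$, $\gamma/2<\rho\le s$ and $\delta\le\delta_0$.

Consider any iterate with $s>2\gamma$, $\rho\le s$ and $\delta\le\delta_0$. Then $\Phi=O(s)$, and the numerator of the fraction for $\dot s$ in (3.11) is at least $2s$. Its denominator is $O(1)$, since $\varepsilon s\le L$.

If $s\ge\varepsilon^{-2/3}$, then $\dot L$ is at least a constant times $\varepsilon\sigma s^3$, whereas

$$\sigma L^2|\Phi_z|=O\big(\sigma s^3(1/s+\varepsilon)^2\big)=O(\varepsilon^{4/3}\sigma s^3).$$

By Lemmas 3.3 and 3.4 every slack increases, so the algorithm stops.

If $s<\varepsilon^{-2/3}$, the denominator is at most 2. Either the algorithm stops, or it takes a step with $\Delta s\ge\tau s^3$. In the latter case, (3.12) applied to the blocking slack bounds $\tau$ below by a positive number depending only on the parameters. So the number of such steps is bounded in terms of the parameters. During them (3.9) gives

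$$\tfrac12\kappa^2\tau\rho^3\le\rho^+\le2\kappa^2\tau s^3\le s^+,\qquad \delta^+\le\delta .$$

Because the number of steps is bounded, one value of $\Gamma$, independent of $T_0$, serves for all of them. Thus for large $T_0$ the three conditions on the iterate persist until the algorithm stops. ∎

## §4. Undecidability

We now show that the gates execute the race.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there is an unbounded problem (2.1) with rational data, satisfying condition F, with the following property. The set of rational interior points from which Algorithm A stops is undecidable.*

Two lemmas are needed.

**Lemma 4.2.** *There are a race and a computable sequence of initial vectors, each with minimum 0, such that ties never occur and it is undecidable from which of these vectors the race halts.*

*Proof.* There is a two-counter machine for which halting from the counter values $(n,0)$, as a property of $n$, is undecidable [9, Chapter 14]. Its instructions are increments, conditional decrements and a single halt.

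Use components $I_i,N_i,Z_i$ for each instruction $i$, and $C_1,C_2$ for the counters. Encode the counter values $n_r$ by $C_r=2n_r+1$. Put $I_i=0$ for the current instruction and $I_i=10$ for the others. Put all $N_i=10$ and all $Z_i=11$. The winners act as follows.

- If $i$ increments counter $r$ and goes to $i'$, then $I_i$ adds 10 to itself, $-10$ to $I_{i'}$, and 2 to $C_r$.
- If $i$ is a conditional decrement of counter $r$, then $I_i$ adds 10 to itself, $-10$ to $N_i$ and $Z_i$, and $-2$ to $C_r$.
- If that counter was positive, $N_i=0$ wins next. It adds 10 to $N_i$ and $Z_i$, and $-10$ to the $I$-component of the nonzero successor.
- Otherwise $C_r=-1$ wins. It adds 2 to itself and $-2$ to every $Z$-component. Then $Z_i=-1$ wins. It adds 2 to every $Z$-component, a further 10 to $N_i$ and $Z_i$, and $-10$ to the $I$-component of the zero successor.

All other actions are zero. The minimum is always unique and equals 0 or $-1$, and no addition exceeds 12.

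To make each diagonal entry the largest in its column, give each component $j$ a companion $j'$ of value 1. Let $j$ now add 1 to itself and $-13$ to $j'$, so that $j'$ wins next. Let $j'$ add 13 to itself and $-1$ to $j$, and perform the original action of $j$. Finally, give the index $q$ to the $I$-component of the halting instruction. ∎

Fix this race. The letter $C$ will denote constants depending only on $q,\beta,\beta',\lambda$, and $B$ is chosen large in terms of them. Apply Theorems 3.1 and 3.2 with

$$4\theta=\min\{1/20,\ 1/B,\ \min_{i,j}(1-e_{ij})\}.$$

For a constant $K$, call a gate *low* if $\eta_z\le-K$, *high* if $\eta_z\ge K$, and *in transit* otherwise. Its *speed* is $\Delta\eta_z/\tau$. Its *nominal speed* is the value of $F_z$ when $s$ and the low gates are replaced by 0, the high gates by 1, and the other gates are truncated to $[0,1]$. By (3.3) and (3.6), we can fix $K\ge10q$ so that speed and nominal speed differ by at most $2\theta$, and so that low gates are at most $1/10$.

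This requires $s\le10/T$ at time $T$. By (3.5), $1/s\ge T/5$ while $w_q$ is low. If $w_q$ ceases to be low at time $T$, the required bound remains valid for a further time $T/20$. That is more than we shall need.

Put $X_i=\eta_{a_i}-\eta_{b_i}$.

**Lemma 4.3.** *There is a constant $K'$ with the following property. Suppose that $w_q$ has been low up to a sufficiently large time $T$, and that at time $T$ all gates are low and*

$$\eta_G\le-K',\qquad \min_iX_i\ge\log^2T,\qquad T\le\sqrt B\,\max_iX_i .\tag{4.1}$$

*Suppose also that $X_j\ge BX_i/4$ for all $i\ne j$.*

*If $j=q$, then $w_q$ becomes high while $s\le2\gamma$. If $j\ne q$, then $w_q$ stays low up to a later time $T'=O(T)$ at which all gates are low again. At that time the first and third conditions of (4.1) hold, and*

$$X_i'=\Lambda B^{M_{jj}-M_{ij}}X_i+O(\log T),\qquad \Lambda=(\beta+2)(1+(\beta+1)B).\tag{4.2}$$

*Proof.* The second twin of a pair to change state is called its *follower*. Every nominal speed whose sign we use has size at least $1/20$, except that of a follower, which has size at least $4\theta$. The true speed therefore has the same sign and at least half the size. We use three facts.

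(a) Speeds are at most $C$, so $|\eta_z|\le CT_1$ at any time $T_1$. A gate moving toward the opposite state at speed at least $1/40$ from time $T_1$ reaches it by time $CT_1$.

(b) Suppose a gate moves in one direction at speed at least $\theta$ for a time $O(T)$. Then its transit lasts $O(1)$, and $\sum_k\tau_k/(1+|\eta_z|)=O(\log T)$ over that period.

(c) Call a low or high gate *deep* if $|\eta_z|$ is so large that it cannot leave its state within the longest transit time in (b). If $|\eta_G|\ge K'$, then $G$ keeps its state for a time at least $(K'-K)/C$. Choose $K'$ so that any low or high gate moving away from zero at speed at least $1/40$ for that long becomes deep.

Throughout the proof, $X_i$ denotes the value at time $T$.

*Step 1: $G$ rises.* By (3.4), $G$ has nominal speed at least 1 while $P$ is low, and at most $-1$ while $P$ is high. While all gates are low, those other than $G$ move down. They are deep when the transit of $G$ begins. So $G$ is high by time $CT$, and the other gates are still low.

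*Step 2: the pairs rise.* Fix $i$. As long as $b_i$ is low, every $w_l$ with $l\ne i$ has nominal speed at most $1/8-0.9$, and $P$ has nominal speed at most $-1+\frac14-\frac18+\frac1{20}$. These gates keep moving down, so they also stay low during the transit of $b_i$. Since $e_{ii}=0$, the nominal value of $E_i$ is $1+1/B$ until both twins are high.

At first both twins move up with nominal speed $1+1/B$. By (3.3), (3.6) and (3.7), at every iteration

$$\Delta(\eta_{a_i}-\eta_{b_i})=\tau\Big[(\beta+1)(\bar a_i-\bar b_i)+O\Big(\frac1{1+|\eta_{a_i}|}+\frac1{1+|\eta_{b_i}|}+\frac1T\Big)\Big].\tag{4.3}$$

By (b), the difference changes by only $O(\log T)$ while both twins are low. Hence $a_i$ becomes high by time $CT$, and at that moment $\eta_{b_i}=-X_i+O(\log T)$.

The follower $b_i$ now has nominal speed $1/B$, which increases during its own transit. Until that transit, every gate occurring in $F_{b_i}$ moves in one direction. By (3.3), (3.7) and (b), the accumulated deviation from the nominal speed is $O(\log T)$. So $b_i$ becomes high after a further time

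$$BX_i+O(\log T).\tag{4.4}$$

By (4.3), the difference of the pair is now

$$\tilde X_i=(1+(\beta+1)B)X_i+O(\log T).$$

Both twins go on moving up while $G$ is high.

*Step 3: $w_j$ rises.* All pairs $i\ne j$ are high by time $C(T+X_j)$, since $BX_i\le4X_j$. From then on $w_j$ has nominal speed at least $1/8$, also during its transit. By (a) and (4.1), it is high by time $C\sqrt B\,X_j$.

By (4.4), $b_j$ is low until time $BX_j/2$, which is later because $B$ is large. So $P$ and all $w_l$ with $l\ne j$ are indeed low meanwhile. This proves the lemma for $j=q$. Assume from now on that $j\ne q$.

While $w_j$ is high, each other $w_l$ has nominal speed at most $\frac18+\frac14-\frac12$ and keeps moving down.

*Step 4: $P$ rises and $G$ falls.* Once pair $j$ is high, $P$ has nominal speed at least $1/8$. It is high by time $CBX_j$. The gate $G$ moved up throughout the period (4.4), so $\eta_G\ge K'$ when the transit of $P$ ends.

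Now $G$ moves down, while the twins, $P$ and $w_j$ move up and become deep. Thus $G$ is low by time $CBX_j$, and no other gate has changed state.

*Step 5: the pairs fall.* As long as $a_i$ is high, $P$ moves up, and so does $w_j$ if $i\ne j$. These gates also stay high during the transit of $a_i$. In particular, $w_j$ stays high until all pairs other than $j$ are low. After that, each $w_l$ with $l\ne j$ has nominal speed at most $2-S_l+3/8<-1$. So these $w_l$ move down throughout.

It follows that the nominal value of $E_i$ is $-\beta-1+e_{ij}$ until both twins are low. They first move with nominal speed $-2+e_{ij}$, and $b_i$ becomes low by time $CBX_j$. The follower $a_i$ then has nominal speed $-(1-e_{ij})$, which decreases during its own transit. As in Step 2, it becomes low after a further time

$$\tilde X_i/(1-e_{ij})+O(\log T).\tag{4.5}$$

By (4.3), the difference is multiplied by $1+(\beta+1)/(1-e_{ij})$, up to an error $O(\log T)$. Both twins then go on moving down.

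*Step 6: $w_j$ and $P$ fall.* Once the pairs $i\ne j$ are low, $w_j$ has nominal speed at most $-1/8$ and becomes low. The gate $P$ moves up as long as $w_j$ or some $a_i$ is high, so it stays high until all of them are low. Its nominal speed is then at most $-\frac18+\frac1{20}$. Let $T'$ be the time at which it becomes low. The gate $G$ moved down throughout the periods (4.5), so $\eta_G\le-K'$ at time $T'$.

Outside the two transits of $G$, each twin has moved down, then up, then down, at speed at least $\theta$. So the errors in (4.3) total $O(\log T)$ on $[T,T']$, and (2.3) gives (4.2).

Finally, the period (4.5) is at most $X_i'+O(\log T)$, and $BX_j\le X_j'$. By (a),

$$T'\le C\max_iX_i'\le\sqrt B\,\max_iX_i'.$$

Since $X_i\le CT$, we also have $T'=O(T)$. ∎

*Proof of Theorem 4.1.* Take the program (2.6)–(2.8) for the race of Lemma 4.2. Given one of its initial vectors $d$, put $T_0=B^{\,c_0+2\max_id_i}$, where $c_0$ is a large fixed integer. Choose the admissible start (3.1) with a fixed rational $y$, with

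$$b_i=\frac1{T_0(1+B^{-d_i})},$$

and with all other gates equal to $1/T_0$. This point is rational and computable from $d$. All gates are low, $X_i=T_0B^{-d_i}+O(1)$, and $T_0B^{-d_i}\ge\sqrt{T_0}$.

Let $d^{(n)}$ be the state of the race after $n$ moves. Define $\Theta_0=T_0$ and $\Theta_{n+1}=\Lambda B^{M_{jj}}\Theta_n$, where $j$ is the winner of $d^{(n)}$. We claim that after $n$ applications of Lemma 4.3,

$$\tfrac12\le\frac{X_i}{\Theta_nB^{-d_i^{(n)}}}\le2\qquad\text{for all }i.\tag{4.6}$$

The denominator obeys (4.2) without the error term, so it is at least $2^n\sqrt{T_0}$. The time after $n$ applications has logarithm $O(n+\log T_0)$. Hence the relative errors in (4.2) add up to at most

$$\sum_{n\ge0}\frac{O(n+\log T_0)}{2^n\sqrt{T_0}},$$

which is arbitrarily small for large $c_0$. In turn, (4.6) implies the second condition of (4.1), and gives $X_j\ge BX_i/4$ for the winner $j$ and all $i\ne j$. So the lemma applies again, and (4.6) follows by induction.

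If the race never halts, $w_q$ is always low and $s\le10/T$ throughout. By Theorem 3.1, Algorithm A never stops. If the race halts, $w_q$ becomes high, so that $L-w_q\le1/K\le1/(10q)$. By Theorem 3.2, Algorithm A stops. Lemma 4.2 completes the proof. ∎

**Corollary 4.4.** *For the program of Theorem 4.1, no computable function of the encoding length of $x^{(0)}$ bounds the number of iterations of all runs that stop.*

*Proof.* Each move of the race takes at least one iteration, and the algorithm does not stop before the race halts. Such a function would therefore bound the length of every halting race in Lemma 4.2 and make halting decidable. ∎

On the infinite runs constructed above, $\max_i(-\dot g_i/g_i)=\alpha\sigma/\tau\to0$, while $\dot V/V\to\infty$. Hence $\max_ip_i^{(k)}\to0$, in agreement with the asymptotic rule of [14]. What cannot be decided is whether this maximum ever becomes nonpositive.
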